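\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{{\mathbb R}}
\numberwithin{equation}{section}

\title[Transport between strictly convex hypersurfaces]{A short proof of the Humbert--Molinet criterion for transport between strictly convex hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $(\varphi,\psi)$ be Kantorovich potentials for the quadratic transport between the boundaries of two strictly convex bodies. Humbert and Molinet characterized the $C^1$ regularity of
$$\varphi^\Box(y)=\max_x\Bigl(\frac12|x-y|^2-\varphi(x)\Bigr)$$
and showed that it yields a solution of the Monge problem. We give a short proof of their theorem, in which one minimization over a convex body replaces the topological argument. The proof also shows exactly how much regularity of the potentials is needed.
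\end{abstract}

\maketitle

Let $M,N\subset\R^n$, $n\geq2$, be the smooth boundaries of two compact strictly convex bodies. They carry probability measures $\mu=f\,dv$ and $\nu=g\,dv$, with $f,g$ continuous and nonnegative. Put $c_2(x,y)=\frac12|x-y|^2$. An \emph{optimal plan} is a measure $\pi$ on $M\times N$ minimizing $\int c_2\,d\pi$ among those with marginals $\mu$ and $\nu$. By Kantorovich duality \cite[Theorem 5.10]{V}, the dual problem is solved by a pair of continuous functions $(\varphi,\psi)$ such that
\begin{equation}\label{conj}
\begin{aligned}
\psi(y)&=\varphi^*(y):=\min_{x\in M}\bigl(c_2(x,y)-\varphi(x)\bigr),\\
\varphi(x)&=\psi^*(x):=\min_{y\in N}\bigl(c_2(x,y)-\psi(y)\bigr).
\end{aligned}
\end{equation}
We fix any such pair. Every optimal plan is then supported in the compact set
$$G=\{(x,y)\in M\times N:\ \varphi(x)+\psi(y)=c_2(x,y)\}.$$

If $G$ is a graph over $M$, the Monge problem has a solution. Gangbo and McCann \cite{GMC} showed that in general the mass at one point may split between two destinations. For $M=N$, splitting is excluded when the measures have positive densities and are close enough: see Kitagawa and Warren \cite{KW} for the sphere, and Jeong and Kitagawa \cite{JK} for $C^1$ convex boundaries. Humbert and Molinet \cite{HM} gave a criterion of another kind, obtained by turning the minima of \eqref{conj} into maxima. Set
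\begin{gather*}
\Theta_y(x)=c_2(x,y)-\varphi(x),\qquad \varphi^\Box(y)=\max_M\Theta_y,\\
\varphi^{\Box\Box}(x)=\max_{y\in N}\bigl(c_2(x,y)-\varphi^\Box(y)\bigr).
\end{gather*}
They work throughout with potentials $\varphi,\psi$ of class $C^1$. The following statement is their main theorem in that case, and it holds for all potentials.

\begin{theorem}\label{main}
Consider the two assertions:
\begin{enumerate}
\item $\varphi^\Box$ is $C^1$ on $N$;
\item for every $y\in N$, the function $\Theta_y$ has exactly one minimum point, exactly one maximum point, and no other critical point.
\end{enumerate}
Then {\rm(2)} holds if and only if {\rm(1)} holds and $\psi$ is differentiable on $N$. In particular, {\rm(1)} and {\rm(2)} are equivalent for $C^1$ potentials.

Each of {\rm(1)} and {\rm(2)} implies that $\varphi^{\Box\Box}=\varphi^{**}=\varphi$, and that every optimal plan is supported in the graph of a continuous map from $M$ to $N$.
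\end{theorem}

The regularity of the potentials is quoted in \cite{HM} from Gangbo and McCann. Their result gives the differentiability of $\varphi$ and $\psi$ when $f,g>0$ and $M,N$ have positive principal curvatures (\cite[Corollary 4.4]{GMC}; see also \cite[Sections 2 and 4.1]{MS}). Our proof of Theorem \ref{main} does not use it. Section \ref{example} shows that (1) can hold without (2) when $f$ vanishes on an open set, so the differentiability of $\psi$ cannot be omitted from the equivalence.

The main difficulty is to show that \emph{every} $x\in M$ maximizes some $\Theta_y$, $y\in N$. In \cite{HM}, the set of such points is shown to be closed and homeomorphic to $N$, then open by the Jordan--Brouwer theorem, and so equal to $M$. Here we find $y$ directly: we minimize $z\mapsto\varphi^\Box(z)-\Theta_z(x)$ over the solid body bounded by $N$, and the first order condition gives the result (Proposition \ref{onto}).

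The two other ingredients are known, and we prove both. Lemma \ref{chord} gathers facts from \cite[Propositions 1.3, 1.4 and Lemma 1.5]{HM}, whose geometry goes back to \cite{GMC}. We obtain them all at once from the remark that $\Theta_y-\Theta_z$ is affine. Proposition \ref{envelope} is the classical envelope theorem (see Danskin \cite{D}), a form of which also appears in \cite[Proposition 1.2]{HM}.

\section{Proof of Theorem \ref{main}}

\subsection{Notations and preliminaries}

The formulas above define $\Theta_y$, $\varphi^\Box(y)=\max_M\Theta_y$ and $\psi(y)=\min_M\Theta_y$ for every $y\in\R^n$, and these extensions are continuous. For $x\in M$ and $y,z\in\R^n$,
\begin{equation}\label{affine}
\Theta_z(x)-\Theta_y(x)=(y-x)\cdot(z-y)+\tfrac12|z-y|^2.
\end{equation}
By \eqref{conj}, a pair $(x,y)\in M\times N$ lies in $G$ exactly when $x$ minimizes $\Theta_y$, and every $x\in M$ belongs to at least one such pair.

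Let $\Sigma$ be $M$ or $N$, with outer unit normal $n_\Sigma$. By strict convexity, if $e$ is a unit vector and $t>0$,
\begin{equation}\label{signs}
p,\ p+te\in\Sigma\quad\Longrightarrow\quad e\cdot n_\Sigma(p)<0<e\cdot n_\Sigma(p+te).
\end{equation}
In particular, no line contains three points of $\Sigma$.

\begin{lemma}\label{chord}
Let $y\in N$ be such that $\Theta_y$ is not constant, and let $x$ maximize $\Theta_y$. Then there is exactly one $y'\in N$ such that $x$ minimizes $\Theta_{y'}$, and
$$n_M(x)\cdot n_N(y)<0<n_M(x)\cdot n_N(y').$$
If $z\in N$ and $x$ is a critical point of $\Theta_z$, then $z=y$ or $z=y'$.
\end{lemma}

\begin{proof}
Take any $y'\in N$ such that $x$ minimizes $\Theta_{y'}$. As $\Theta_y$ is not constant, $y'\neq y$. The point $x$ maximizes $\Theta_y-\Theta_{y'}$ on $M$, and by \eqref{affine} this function is $\xi\mapsto\xi\cdot(y'-y)$ plus a constant. Hence
$$y'=y+t\,n_M(x),\qquad t>0.$$
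So $y'$ is the second point of $N$ on the line $y+\R\,n_M(x)$. This determines it, and \eqref{signs} gives the signs.

If $x$ is critical for $\Theta_z$, then $\varphi$ is differentiable at $x$, so $x$ is critical for $\Theta_y$ and for $\Theta_y-\Theta_z$. By \eqref{affine}, $z$ lies on the same line.
\end{proof}

\subsection{Properties of $\varphi^\Box$}

\begin{proposition}\label{envelope}\leavevmode
\begin{enumerate}
\item[(a)] If $\varphi^\Box|_N$ is differentiable at $y$, the maximum points of $\Theta_y$ lie on one line of direction $n_N(y)$.
\item[(b)] Suppose that each $\Theta_y$, $y\in N$, has a unique maximum point $S(y)$. Then $\varphi^\Box:\R^n\to\R$ is differentiable at each $y\in N$, with gradient $y-S(y)$, and $\varphi^\Box|_N$ is $C^1$.
\end{enumerate}
Both statements also hold for $\psi$, with minimum points in place of maximum points.
\end{proposition}

\begin{proof}
(a) If $x$ maximizes $\Theta_y$, the function $z\mapsto\varphi^\Box(z)-\Theta_z(x)$ is nonnegative and vanishes at $y$. So the projection of $y-x$ on $T_yN$ is the gradient of $\varphi^\Box|_N$ at $y$, which does not depend on $x$.

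(b) For $z\in\R^n$, choose a maximum point $x_z$ of $\Theta_z$. As $z\to y\in N$, every cluster point of $x_z$ maximizes $\Theta_y$. Thus $x_z\to S(y)$, and in particular $S$ is continuous. Moreover,
$$(\Theta_z-\Theta_y)(S(y))\leq\varphi^\Box(z)-\varphi^\Box(y)\leq(\Theta_z-\Theta_y)(x_z),$$
and by \eqref{affine} both bounds are $(y-S(y))\cdot(z-y)+o(|z-y|)$.

For $\psi$, reverse the inequalities.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

The key step is the following.

\begin{proposition}\label{onto}
If each $\Theta_y$, $y\in N$, has a unique maximum point $S(y)$, then $S:N\to M$ is onto.
\end{proposition}

\begin{proof}
Fix $x\in M$ and define, for $z\in\R^n$,
$$F(z)=\varphi^\Box(z)-\Theta_z(x)=\max_{\xi\in M}\bigl((x-\xi)\cdot z+\Theta_0(\xi)-\Theta_0(x)\bigr).$$
Since $(x-\xi)\cdot n_M(x)\geq0$ for all $\xi\in M$, moving $z$ in the direction $-n_M(x)$ does not increase $F$. Therefore the minimum of $F$ over the compact body bounded by $N$ is attained at some boundary point $y\in N$.

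By Proposition \ref{envelope}(b), $\nabla F(y)=x-S(y)$. At a boundary minimum, the gradient is a nonnegative multiple of the inner normal, so
$$S(y)-x=s\,n_N(y),\qquad s\geq0.$$
If $s>0$, then \eqref{signs} on $M$ gives $n_N(y)\cdot n_M(S(y))>0$. This contradicts Lemma \ref{chord}, which applies because $\Theta_y$ has only one maximum point and so is not constant. Hence $x=S(y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If (2) holds, then $\varphi^\Box$ and $\psi$ are $C^1$ on $N$ by Proposition \ref{envelope}(b).

From now on assume (1), and let $y\in N$. By Proposition \ref{envelope}(a), the maximum points of $\Theta_y$ lie on a line of direction $n_N(y)$. In particular $\Theta_y$ is not constant. By Lemma \ref{chord}, all these points satisfy $n_M(x)\cdot n_N(y)<0$, so by \eqref{signs} there is only one. Proposition \ref{onto} now shows that every $x\in M$ maximizes some nonconstant $\Theta_y$, $y\in N$. Thus Lemma \ref{chord} applies at every point of $M$.

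Given $x\in M$, we have $c_2(x,y)-\varphi^\Box(y)\leq\varphi(x)$ for all $y\in N$, with equality when $x$ maximizes $\Theta_y$. Hence $\varphi^{\Box\Box}=\varphi$, while $\varphi^{**}=\varphi$ is \eqref{conj}. By Lemma \ref{chord}, each $x$ has exactly one $y'$ with $(x,y')\in G$. So $G$ is the graph of a map $M\to N$, which is continuous because $G$ is compact.

It remains to prove (2) when $\psi$ is differentiable on $N$. Let $z\in N$. We know that $\Theta_z$ has one maximum point. By Lemma \ref{chord}, each of its critical points is a maximum or a minimum point, and each minimum point $x$ satisfies $n_M(x)\cdot n_N(z)>0$. By Proposition \ref{envelope}(a) for $\psi$, the minimum points lie on a line of direction $n_N(z)$. By \eqref{signs}, there is only one.
\end{proof}

\section{The differentiability of $\psi$ cannot be omitted}\label{example}

This example plays no part in the proof. Let $M=N$ be the unit circle, with angles $\theta$ on $M$ and $\beta$ on $N$, so that $c_2=1-\cos(\theta-\beta)$. Choose a smooth, odd, $2\pi$-periodic function $h$ with $|h|<1$, $-1\leq h'<1$, and $h(\theta)=-\theta$ near $0$. Set
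$$\varphi(\theta)=-\int_0^\theta\sin h(t)\,dt,\qquad \psi=\varphi^*,\qquad f=\frac{1+h'}{2\pi},\qquad g=\frac1{2\pi}.$$
Then $\Theta_\beta'(\theta)=\sin(\theta-\beta)+\sin h(\theta)$ vanishes exactly when
$$\theta+h(\theta)\equiv\beta\quad\text{or}\quad\theta-h(\theta)\equiv\beta+\pi\pmod{2\pi}.$$
The solutions of the first equation form a point or a closed arc, on which $\Theta_\beta$ is constant. The second equation has one solution, and there $\Theta_\beta''=(h'-1)\cos h<0$. So the first equation describes the minimum points, and the second gives the unique maximum point.

It follows that $\varphi+\psi=c_2$ on the graph of $\theta\mapsto\theta+h(\theta)$, a map which sends $\mu$ to $\nu$. Hence $(\varphi,\psi)$ satisfies \eqref{conj} and solves the dual problem. Assertion (1) holds by Proposition \ref{envelope}(b). Assertion (2) fails, because for $\beta=0$ the minimum is attained on a whole arc.

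\end{document}
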